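# A SHORT PROOF OF MEAN CONSISTENCY FOR WAVELET REGRESSION WITH BIASED DATA

Claude

*Autonomous unpublished manuscript*

Guo and Kou proved that a linear wavelet estimator of a multivariate regression function, built from biased data, is mean $L^p$ consistent without any smoothness assumption. This note gives a short, self-contained proof. The case $p=2$ follows from Parseval's identity. One pointwise moment bound and the Cauchy–Schwarz inequality then give all $1\le p<\infty$ at once. The $L^2$ estimate also yields their theorem for $p=\infty$, without its decay condition.

*AMS 2020 Subject Classification:* 62G08, 62G20, 42C40.

*Key words:* biased data, mean consistency, regression function, wavelet projection.

## 1. INTRODUCTION

Let $(U,V)$ be a random vector in $\mathbb R^d\times\mathbb R$ with density $g$, and let $h$ be the density of $U$. This vector cannot be sampled directly. The observations are independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$, each with density

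$$f(x,y)=\frac{\omega(x,y)g(x,y)}{\mu},\qquad \mu=\mathbb E\,\omega(U,V),\tag{1}$$

where the weight $\omega>0$ is given. For a given function $\rho$, one wants to recover

$$r(x)=\mathbb E\big(\rho(V)\mid U=x\big),\qquad x\in S:=\{h>0\}.\tag{2}$$

Outside $S$ we put $r=0$.

For $r$ in a Besov space, convergence rates of wavelet estimators are due to Chesneau and Shirazi [4] under $L^2$ risk, and to Kou and Liu [10] under $L^p$ risk. Without smoothness, the natural question is consistency. For wavelet density estimators it was studied by Chacón and Rodríguez-Casal [3], by Geng and Wang [7], and, with size-biased samples, by Liu and Xu [11]. Guo and Kou [8] answered it for the model (1)–(2).

The proof in [8] is the only earlier one known to us. For finite $p$, it quotes the $L^p$ convergence of wavelet projections from [11], splits off the error made in estimating $\mu$, and applies Rosenthal's inequality to both random terms. The range $1\le p<2$ then needs a further argument, with two competing majorants and two applications of dominated convergence.

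Here the error is split into a random part and an approximation part only in $L^2$, where orthogonality handles both. To pass to other exponents, it is enough to know that the estimator has bounded moments and little mass outside $S$. Neither fact involves cancellation, and both come from one estimate for a sum of nonnegative variables. Thus Rosenthal's inequality, the $L^p$ theory of the projections, the separate error term for $\mu$ and the case distinction in $p$ all disappear. The references serve only for credit: the proofs use nothing beyond basic integration and Hilbert space theory.

## 2. WAVELETS AND TWO LEMMAS

We write $A\lesssim B$ when $A\le CB$ with $C$ independent of $n$, $j$ and the points of $\mathbb R^d$ involved, and $A\sim B$ when $A\lesssim B\lesssim A$. The Lebesgue measure of a set $E$ is $|E|$.

As in [8], $\varphi$ is a bounded real scaling function of a multiresolution analysis $\{V_j\}$ of $L^2(\mathbb R^d)$, and $\varphi(x)=0$ for $|x|>T$. Thus the functions $\varphi_{j,k}(x)=2^{jd/2}\varphi(2^jx-k)$, $k\in\mathbb Z^d$, are an orthonormal basis of $V_j$, and the spaces $V_j$ increase and have dense union. The orthogonal projections $P_j$ onto $V_j$ therefore satisfy

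$$\lim_{j\to\infty}\|P_ju-u\|_2=0,\qquad u\in L^2(\mathbb R^d).\tag{3}$$

Put $K_j(t,x)=\sum_k\varphi_{j,k}(t)\varphi_{j,k}(x)$. For each $t$, at most $(2T+1)^d$ of the numbers $\varphi_{j,k}(t)$ are nonzero. Hence $P_ju(t)=\int K_j(t,x)u(x)\,\mathrm dx$ and

$$|K_j(t,x)|\lesssim F_j(t-x),\qquad F_j(z):=2^{jd}\,\mathbf 1_{\{|z|\le\delta_j\}},\qquad \delta_j:=2^{1-j}T.\tag{4}$$

Note that $\int F_j$ does not depend on $j$.

The first lemma is a crude form of a known moment bound (Berend and Tassa [2]). Its proof is the standard one by generating functions; see Ahle [1] for sharp results by that method.

**Lemma 2.1.** *Let $Z=Z_1+\dots+Z_n$, where the $Z_i$ are independent with values in $[0,1]$, and suppose that $\mathbb EZ\le M$. Then for every $q\ge1$,*

$$\mathbb EZ^q\le C(q,M)\,\mathbb EZ.$$

*Proof.* Since $e^z\le1+2z$ on $[0,1]$,

$$\mathbb Ee^Z\le\prod_{i=1}^n(1+2\,\mathbb EZ_i)\le e^{2\mathbb EZ}\le1+2e^{2M}\,\mathbb EZ.$$

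Now use $z^q\le C(q)(e^z-1)$ for $z\ge0$. □

The second lemma is classical (see [9, 12]) and is needed only for $p=\infty$.

**Lemma 2.2.** *If $u\in L^2(\mathbb R^d)$ is uniformly continuous, then $\|P_ju-u\|_\infty\to0$ as $j\to\infty$.*

*Proof.* The function $\kappa(t)=\int K_0(t,x)\,\mathrm dx$ is $\mathbb Z^d$-periodic, and $\int K_j(t,x)\,\mathrm dx=\kappa(2^jt)$. Let $v$ be the indicator of $[-2T,1+2T]^d$. For $j\ge0$ and $t\in[0,1]^d$, (4) gives $P_jv(t)=\kappa(2^jt)$. By periodicity and (3),

$$\int_{[0,1]^d}|\kappa(t)-1|^2\,\mathrm dt=\int_{[0,1]^d}|\kappa(2^jt)-1|^2\,\mathrm dt\le\|P_jv-v\|_2^2\to0.$$

So $\kappa=1$ almost everywhere, and for almost every $t$,

$$|P_ju(t)-u(t)|=\Big|\int K_j(t,x)\big(u(x)-u(t)\big)\,\mathrm dx\Big|\lesssim\sup_{|x-x'|\le\delta_j}|u(x)-u(x')|.$$

The right side tends to zero. □

## 3. WAVELET ESTIMATOR AND CONSISTENCY THEOREMS

Write $\omega_i=\omega(X_i,Y_i)$ and choose a level $j=j(n)$. The estimator of [8], in which $h$ is known, is

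$$\widehat r_n(t)=\sum_k\widehat\alpha_{j,k}\varphi_{j,k}(t)=\frac{\widehat\mu_n}{n}\sum_{i=1}^n\frac{\rho(Y_i)}{\omega_i\,h(X_i)}K_j(t,X_i),\tag{5}$$

where

$$\widehat\alpha_{j,k}=\frac{\widehat\mu_n}{n}\sum_{i=1}^n\frac{\rho(Y_i)}{\omega_i\,h(X_i)}\varphi_{j,k}(X_i),\qquad\widehat\mu_n=\Big(\frac1n\sum_{i=1}^n\frac1{\omega_i}\Big)^{-1}.$$

The standing assumptions are

$$\omega\sim1,\qquad h\gtrsim1\ \text{ on }S,\qquad\rho\in L^\infty(\mathbb R).\tag{H}$$

Almost surely $X_i\in S$, so $\widehat\mu_n$, $1/\omega_i$, $1/h(X_i)$ and $\rho(Y_i)$ are bounded by constants. Also $|S|\lesssim\int h=1$ and $|r|\le\|\rho\|_\infty\mathbf 1_S$, so $r$ belongs to every $L^p(\mathbb R^d)$. Finally, (1) gives

$$\mathbb E\,\frac{\psi(X_i,Y_i)}{\omega_i}=\frac1\mu\,\mathbb E\,\psi(U,V)\tag{6}$$

whenever $\psi(U,V)$ is integrable.

**Theorem 1.** *Assume* (H). *If $j\to\infty$ and $2^{jd}/n\to0$, then for every $1\le p<\infty$,*

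$$\lim_{n\to\infty}\mathbb E\|\widehat r_n-r\|_p^p=0.$$

*Remark 1.* The choice $2^{jd}\sim n^{1/3}$ gives Theorem 1 of [8]. The condition $2^{jd}/n\to0$ cannot be weakened in general. Indeed, take the Haar scaling function, $\omega=\rho=1$ and $h=\mathbf 1_{[0,1]^d}$. The dyadic cubes containing no observation then contribute $(1-2^{-jd})^n$ to the risk.

*Remark 2.* In [8] the condition $h\gtrsim1$ is written without a domain. No density satisfies it on all of $\mathbb R^d$, so we impose it only on $S$. This says exactly that $1/h(X_i)$ is bounded, which is how the condition is used there. The convention $r=0$ outside $S$ is implicit in [8], and (10) below shows that no other choice could be estimated consistently by $\widehat r_n$.

*Proof.* We may assume $1\le2^{jd}\le n$.

*The $L^2$ error.* Let $\alpha_{j,k}=\int r\varphi_{j,k}$. Since $\frac{\widehat\mu_n}{n}\sum_i\omega_i^{-1}=1$, the usual centering of a ratio estimator [5, Chapter 6] gives

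$$\widehat\alpha_{j,k}-\alpha_{j,k}=\frac{\widehat\mu_n}{n}\sum_{i=1}^n\xi_{i,k},\qquad\xi_{i,k}:=\frac1{\omega_i}\Big(\frac{\rho(Y_i)}{h(X_i)}\varphi_{j,k}(X_i)-\alpha_{j,k}\Big).$$

For each $k$ the $\xi_{i,k}$ are i.i.d., and $\mu\,\mathbb E\xi_{i,k}=\int_Sr\varphi_{j,k}-\alpha_{j,k}=0$ by (6) and (2). Parseval's identity, $\widehat\mu_n\lesssim1$ and (4) now yield

$$\mathbb E\|\widehat r_n-P_jr\|_2^2\lesssim\frac1n\sum_k\mathbb E\xi_{1,k}^2\lesssim\frac{\mathbb EK_j(X_1,X_1)+\|r\|_2^2}{n}\lesssim\frac{2^{jd}}n.\tag{7}$$

Together with (3), this proves

$$\mathbb E\|\widehat r_n-r\|_2^2\to0.\tag{8}$$

*A pointwise bound.* Fix $t$, and let $a>0$ be a lower bound for $\omega(x,y)h(x)$ on $S\times\mathbb R$. By (4) and (5),

$$|\widehat r_n(t)|\lesssim Z:=\sum_{i=1}^n\frac{a\,F_j(t-X_i)}{n\,\omega_i\,h(X_i)}.$$

The summands are independent, and they lie in $[0,1]$ because $F_j\le2^{jd}\le n$. By (6), $\mathbb EZ=\frac a\mu\int_SF_j(t-x)\,\mathrm dx\lesssim1$. So Lemma 2.1 gives, for every $q\ge1$,

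$$\mathbb E|\widehat r_n(t)|^q\lesssim\int F_j(z)\,\mathbf 1_S(t-z)\,\mathrm dz\lesssim1.\tag{9}$$

*From $L^2$ to $L^p$.* We treat a set of finite measure and its complement separately, as in Vitali's convergence theorem and the $L^1$ theory of density estimation [6]. Outside $S$ we have $r=0$. By (9), Fubini's theorem and the continuity of translation in $L^1$,

$$\mathbb E\int_{S^c}|\widehat r_n|^p\lesssim\int F_j(z)\,\big|(S+z)\setminus S\big|\,\mathrm dz\lesssim\sup_{|z|\le\delta_j}\|\mathbf 1_S(\cdot-z)-\mathbf 1_S\|_1\to0.\tag{10}$$

On $S$, the Cauchy–Schwarz inequality gives

$$\mathbb E\int_S|\widehat r_n-r|^p\le\big(\mathbb E\|\widehat r_n-r\|_2^2\big)^{1/2}\Big(\int_S\mathbb E|\widehat r_n-r|^{2p-2}\Big)^{1/2}.$$

The first factor tends to zero by (8). The second is bounded by (9), since $|S|<\infty$ and $|\widehat r_n-r|^{2p-2}\lesssim1+|\widehat r_n|^{2p}$. □

Estimate (7) also settles the case $p=\infty$.

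**Theorem 2.** *Assume* (H), *and let $r$ be uniformly continuous on $\mathbb R^d$. If $j\to\infty$ and $2^{jd}/\sqrt n\to0$, then*

$$\lim_{n\to\infty}\mathbb E\|\widehat r_n-r\|_\infty=0.$$

*Remark 3.* The choice $2^{jd}\sim n^{1/6}$ gives Theorem 2 of [8]. That theorem also requires a bounded nonincreasing $\gamma$ with $|r(x)|\le\gamma(|x|)$ and $\int\gamma(|x|)^{1/2}\,\mathrm dx<\infty$. No such majorant is needed here.

*Proof.* For $u=\sum_kc_k\varphi_{j,k}\in V_j$, the Cauchy–Schwarz inequality and (4) give the standard bound

$$|u(t)|^2\le K_j(t,t)\sum_kc_k^2\lesssim2^{jd}\|u\|_2^2.$$

Apply it to $u=\widehat r_n-P_jr$ and use (7). Then

$$\mathbb E\|\widehat r_n-r\|_\infty\lesssim\frac{2^{jd}}{\sqrt n}+\|P_jr-r\|_\infty,$$

which tends to zero by the assumption on $j$ and Lemma 2.2. □

## REFERENCES

[1] T.D. Ahle, *Sharp and simple bounds for the raw moments of the binomial and Poisson distributions.* arXiv:2103.17027 (2021).

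[2] D. Berend and T. Tassa, *Improved bounds on Bell numbers and on moments of sums of random variables.* Probab. Math. Statist. **30** (2010), 185–205.

[3] J.E. Chacón and A. Rodríguez-Casal, *On the $L_1$-consistency of wavelet density estimates.* Canad. J. Statist. **33** (2005), 489–496.

[4] C. Chesneau and E. Shirazi, *Nonparametric wavelet regression based on biased data.* Comm. Statist. Theory Methods **43** (2014), 2642–2658.

[5] W.G. Cochran, *Sampling Techniques.* 3rd ed., New York, Wiley, 1977.

[6] L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View.* New York, Wiley, 1985.

[7] Z.J. Geng and J.R. Wang, *The mean consistency of wavelet density estimators.* J. Inequal. Appl. **2015** (2015), paper no. 111.

[8] H. Guo and J. Kou, *Consistency of wavelet regression estimator based on biased data.* Math. Rep. (Bucur.).

[9] W. Härdle, G. Kerkyacharian, D. Picard and A. Tsybakov, *Wavelets, Approximation and Statistical Applications.* Lect. Notes Stat. **129**, New York, Springer-Verlag, 1998.

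[10] J.K. Kou and Y.M. Liu, *Nonparametric regression estimations over $L^p$ risk based on biased data.* Comm. Statist. Theory Methods **46** (2017), 2375–2395.

[11] Y.M. Liu and J.L. Xu, *On the $L^p$-consistency of wavelet estimators.* Acta Math. Sin. (Engl. Ser.) **32** (2016), 765–782.

[12] Y. Meyer, *Wavelets and Operators.* Cambridge, Cambridge University Press, 1992.
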